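\documentclass[12pt]{article}

\usepackage{amsmath, amssymb, amsfonts, amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Z}{\mathcal{Z}}
\DeclareMathOperator{\softmax}{softmax}

\title{\textbf{The Number of Load Statistics Needed\\
to Remove Hysteresis in a Mean-Field\\
Softmax Mixture-of-Experts Router}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In Kiselev's mean-field model of an adaptive softmax router, hysteresis begins at $a=2\gamma T$, where $a$ is the reinforcement strength, $\gamma$ the forgetting rate, and $T$ the temperature. We determine how far this threshold can be raised in a router with $N$ experts by a continuous memoryless controller that reads only $m\le N-2$ statistics of the load. The requirement is a unique equilibrium for every external skew. For controllers that are gradients of a balancing loss, the best threshold is exactly $(m+2)\gamma T$ for even $m$ and $\bigl(m+2-\frac1{m+2}\bigr)\gamma T$ for odd $m$, independently of $N$. Without the gradient assumption it is still at most $(m+2)\gamma T$. The obstruction comes from the Borsuk--Ulam theorem. The matching example is an explicit, globally convergent controller that reads $m$ quantiles of the load profile. For loss-based controllers with $m\ge1$ linear statistics, the best threshold has order $(1+m/\log(eN/m))\gamma T$. For integral action on $m$ linear statistics it is at most $2(m+1)\gamma T$, and equal groups of experts attain this value.
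\end{abstract}

\noindent\textbf{Keywords:} Mixture-of-Experts, softmax routing, hysteresis, load balancing, Borsuk--Ulam theorem, Gelfand width.

\section{Introduction}

The router of a Mixture-of-Experts (MoE) layer tends to reinforce the experts that it already uses. Kiselev \cite{Kiselev2026} isolated this effect in a mean-field model with reinforcement $a$, forgetting $\gamma$, and temperature $T$. With two experts, a cusp appears at $a=2\gamma T$. Beyond it, the load jumps and shows hysteresis as an external skew is varied. With $N$ experts, the uniform state loses linear stability at $a=N\gamma T$. The same paper observes that negative feedback of strength $\rho$ on the load replaces $a$ by $a-\rho$, so hysteresis can be removed at any reinforcement strength.

This remedy reads the whole load vector. For two experts that is a single number, but for $N$ experts it is $N-1$ numbers. Large layers are also balanced through aggregates, such as the total load of each device. How far can the threshold $2\gamma T$ be raised by feedback that sees only $m$ numbers? We allow arbitrary continuous statistics of the load and an arbitrary continuous memoryless response, and we ask for exactly one equilibrium at every skew.

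For feedback that is the gradient of a balancing loss, and for $0\le m\le N-2$, the answer is $a=\beta_m\gamma T$, where
\begin{equation}
    \beta_m=
    \begin{cases}
        m+2, & m\text{ even},\\[1mm]
        m+2-\dfrac{1}{m+2}, & m\text{ odd}.
    \end{cases}
    \label{eq:beta-m}
\end{equation}
The sequence begins $2,\ \frac83,\ 4,\ \frac{24}5,\ 6$, and it does not depend on $N$. For general feedback the threshold lies between $\beta_m\gamma T$ and $(m+2)\gamma T$. The two critical values of \cite{Kiselev2026} are thus the ends, $m=0$ and $m=N-2$, of a single bound.

\section{Related Work and Motivation}

Auxiliary balancing losses are standard in sparse MoE models \cite{Shazeer2017,Fedus2022}, and DeepSeekMoE includes a loss on device totals \cite{Dai2024}. Loss-Free Balancing \cite{Wang2024} instead accumulates load errors in routing biases. Han and Zhong \cite{HanZhong2025} analyze it as a primal--dual method. Hou and Yurtsever \cite{Hou2026} interpret the two approaches as proportional and integral control. Both analyses give the controller one error signal per expert. Xu, Deng, and Zeng \cite{Xu2026} study collapse and recovery times under gradient training, which is a different question from the information needed to exclude multiple equilibria.

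The potential of the $N$-expert model is the Curie--Weiss--Potts free energy \cite{EllisWang1990}. Adding a function of a few observables to such a free energy is the idea of the generalized canonical ensemble \cite{Costeniuc2005}. Integral feedback on all color frequencies of the Potts model is studied in \cite{Sinelschikov2023}. T.~Wang \cite{TWang2026} gives a sharp dimension-free spectral condition for uniqueness in affine softmax feedback systems. A norm bound on the feedback matrix cannot detect the gains found here, because linear feedback of rank $m\le N-2$ leaves at least one contrast direction at full reinforcement strength.

Our tools come from approximation theory. DeVore, Howard, and Micchelli \cite{DHM1989} bounded continuous encodings by Borsuk's theorem, and adaptive partitions are a standard way of matching such bounds in order of magnitude. We borrow both ideas. For smooth controllers, the obstruction is also related to the Hautus test \cite{Hautus1969}: $m$ outputs cannot observe an eigenspace of dimension $m+1$. For linear statistics we use the width estimates of Kashin \cite{Kashin1977} and of Garnaev and Gluskin \cite{GG1984}.

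To our knowledge, the threshold \eqref{eq:beta-m} for $m\ge1$, the controller that attains it, and the sharp bound for integral action are new. The main step is an inequality for adaptive partitions, Lemma~\ref{lem:cut}, whose constant matches the topological obstruction exactly.

\section{A Router with Restricted Load Feedback}

\subsection{The \texorpdfstring{$N$}{N}-Expert Model}

We add a load-dependent term to the system $\dot r_i=ap_i-\gamma r_i+b_i$ of \cite{Kiselev2026}. Put $z=r/T$, measure time in units of $1/\gamma$, and measure skew and feedback in units of $\gamma T$. The system becomes
\begin{equation}
    \dot z=\beta p-z+b-U(p),
    \qquad
    p=\softmax(z),
    \qquad
    \beta=\frac{a}{\gamma T}>0.
    \label{eq:model}
\end{equation}
Let $\Delta$ be the probability simplex in $\R^N$, let $\Delta^\circ$ be its relative interior, and let $\bar p=\one/N$ be the uniform load. Write
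\[
    \Z=\Bigl\{v\in\R^N:\sum_i v_i=0\Bigr\}
\]
for the space of contrast modes, and $\Pi$ for the orthogonal projection onto $\Z$.

A \emph{controller with $m$ statistics} is a map
\begin{equation}
    U=C\circ S,
    \qquad
    S:\Delta\to\R^m,
    \qquad
    C:\R^m\to\R^N,
    \label{eq:controller}
\end{equation}
with $S$ and $C$ continuous. It may depend on $\beta$ and $N$, but not on $b$. It is \emph{loss-based} if there is a $C^1$ function $L$ on $\Delta$ whose derivative at $p$ in each direction $v\in\Z$ is $\langle U(p),v\rangle$. The feedback $U(p)=\rho(p-\bar p)$, used for two experts in \cite{Kiselev2026}, is loss-based and has $N-1$ statistics.

We say that $U$ \emph{removes hysteresis} if \eqref{eq:model} has exactly one equilibrium for every $b\in\R^N$. For two experts and the feedback above, this is Kiselev's condition $\beta-\rho\le2$. All skews have to be included, since a constant controller can translate the cusp without changing its shape.

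\subsection{Equilibria and Gradient Structure}

Define
\begin{equation}
    \Psi:\Delta^\circ\to\Z,
    \qquad
    \Psi(p)=\Pi\bigl(\log p-\beta p+U(p)\bigr).
    \label{eq:Psi}
\end{equation}
Equilibria correspond bijectively to solutions of $\Psi(p)=\Pi b$, through $z=\beta p+b-U(p)$. A solution always exists, by Brouwer's theorem applied to $p\mapsto\softmax(\beta p+b-U(p))$. For a loss-based controller, the equilibrium loads are the critical points in $\Delta^\circ$ of
\begin{equation}
    V_b(p)=\sum_i p_i\log p_i-\frac\beta2\|p\|_2^2+L(p)-\langle b,p\rangle .
    \label{eq:potential}
\end{equation}
The next statement connects our definition with abrupt transitions of the load.

\begin{proposition}[Absence of Jumps]
\label{prop:jumps}
For a continuous controller the following are equivalent.
\begin{enumerate}
    \item $U$ removes hysteresis.
    \item $\Psi$ is injective.
    \item An equilibrium load can be chosen as a continuous function of $b\in\R^N$.
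\end{enumerate}
For a loss-based controller they are also equivalent to each of the following.
\begin{enumerate}
    \setcounter{enumi}{3}
    \item $V_b$ has a unique global minimizer for every $b$.
    \item $\langle\Psi(p)-\Psi(q),p-q\rangle>0$ for all distinct $p,q\in\Delta^\circ$.
\end{enumerate}
\end{proposition}

\begin{proof}
The map $\Psi$ is onto, so (1) and (2) are equivalent. If it is injective, it is a homeomorphism by invariance of domain, which gives (3). Conversely, let $\sigma:\Z\to\Delta^\circ$ be continuous with $\Psi\circ\sigma=\mathrm{id}$. Its image is open by invariance of domain. The image equals $\{p:\sigma(\Psi(p))=p\}$, so it is also closed in $\Delta^\circ$. Hence $\sigma$ is onto, and (2) follows.

Now let $U$ be loss-based. The function $L$ is Lipschitz, while $\sum_i p_i\log p_i$ has slope $-\infty$ in the direction from a boundary point toward $\bar p$. Every minimizer of $V_b$ is therefore interior and is an equilibrium load. Thus (1) implies (4). A unique minimizer on a compact set depends continuously on $b$, so (4) implies (3).

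Under (2), each $q\in\Delta^\circ$ is the only critical point of $V_{\Psi(q)}$, hence its unique minimizer. This gives
\[
    V_0(p)-V_0(q)>\langle\Psi(q),p-q\rangle,\qquad p\ne q.
\]
Adding the same inequality with $p$ and $q$ exchanged gives (5). Finally, (5) implies (2).
\end{proof}

For loss-based controllers, uniqueness implies global convergence. It also persists when tokens have their own preferences among the experts.

\begin{proposition}[Global Convergence]
\label{prop:global}
Let $U$ be a loss-based controller that removes hysteresis, and let $\xi$ be any random vector in $\R^N$. Replace the load in \eqref{eq:model} by
\[
    p(z)=\E\softmax(z+\xi).
\]
Then for every $b$ there is exactly one equilibrium, and every trajectory converges to it. The case $\xi=0$ is \eqref{eq:model} itself.
\end{proposition}

\begin{proof}
Let $z,z'$ be equilibria with loads $p,q$, and put $\pi=\softmax(z+\xi)$ and $\pi'=\softmax(z'+\xi)$. The function $(x,y)\mapsto(x-y)\log(x/y)$ is jointly convex, so Jensen's inequality gives
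\[
    \langle z-z',p-q\rangle
    =\E\langle\log\pi-\log\pi',\pi-\pi'\rangle
    \ge\langle\log p-\log q,p-q\rangle .
\]
Since $z-z'=\beta(p-q)-U(p)+U(q)$, we obtain $\langle\Psi(p)-\Psi(q),p-q\rangle\le0$. By Proposition~\ref{prop:jumps}, $p=q$, and then $z=z'$.

Trajectories are bounded because $\beta p+b-U(p)$ is bounded. Set
\[
    \Lambda(z)=\E\log\frac{\sum_i e^{z_i+\xi_i}}{\sum_i e^{\xi_i}},
    \qquad
    W(z)=\langle z-b,p\rangle-\Lambda(z)-\frac\beta2\|p\|_2^2+L(p).
\]
Then $\nabla\Lambda=p$. The Jacobian $J=\E[\operatorname{diag}\pi-\pi\pi^{\top}]$ of $p(z)$ is continuous, annihilates $\one$, and is positive definite on $\Z$. Along a trajectory,
\[
    \dot W=\langle z-b-\beta p+U(p),\dot p\rangle
    =-\dot z^{\top}J\dot z\le-c\|\Pi\dot z\|_2^2
\]
for some $c>0$. Thus $\Pi\dot z$ is square integrable. It is also uniformly continuous, so it tends to zero.

If $z^*$ is a limit point with load $p^*$, then $\beta p^*+b-U(p^*)$ differs from $z^*$ by a multiple of $\one$. This vector has load $p^*$ and is therefore an equilibrium. By uniqueness the load converges, and then the equation for $z$ shows that $z$ converges.
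\end{proof}

\section{The Lower Bound}

We use the Borsuk--Ulam theorem in the following form: a continuous map from the $m$-dimensional sphere to $\R^m$ takes equal values at some pair of antipodal points \cite{Matousek2003}. It will produce two loads that the controller cannot distinguish.

For $v\in\Z$ with $\|v\|_2=1$ and for $0<\delta<1$, define
\begin{equation}
    q_\delta(v)=(1-\delta)\frac{|v|}{\|v\|_1}+\frac\delta N(\one+v),
    \label{eq:test}
\end{equation}
where $|v|$ is taken coordinatewise. Since $|v_i|<1$, this point lies in $\Delta^\circ$.

\begin{lemma}[Test Pair]
\label{lem:test}
Let $U$ be loss-based. If $\|v\|_1^2\le(1-\delta)\beta$ and $U(q_\delta(v))=U(q_\delta(-v))$, then $U$ does not remove hysteresis.
\end{lemma}

\begin{proof}
The segment $p(\tau)=q_\delta(-v)+\tau v$, $0\le\tau\le2\delta/N$, ends at $q_\delta(v)$. On this segment $p_i\ge(1-\delta)|v_i|/\|v\|_1$, so
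\[
    \sum_i\frac{v_i^2}{p_i}\le\frac{\|v\|_1^2}{1-\delta}\le\beta .
\]
The values of $U$ at the two ends cancel, and hence
\[
    \bigl\langle\Psi(q_\delta(v))-\Psi(q_\delta(-v)),v\bigr\rangle
    =\int_0^{2\delta/N}\Bigl(\sum_i\frac{v_i^2}{p_i(\tau)}-\beta\Bigr)\,d\tau\le0 .
\]
This violates condition (5) of Proposition~\ref{prop:jumps}.
\end{proof}

\begin{theorem}[Lower Bound on the Number of Statistics]
\label{thm:lower}
Let $0\le m\le N-2$.
\begin{enumerate}
    \item If $\beta>m+2$, no controller with $m$ statistics removes hysteresis.
    \item If $\beta>\beta_m$, no loss-based controller with $m$ statistics removes hysteresis.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $n=m+2$. The unit vectors of $\Z$ supported on the first $n$ coordinates form a sphere $\Sigma$ of dimension $m$.

(1) Let $\psi(t)=t/(1-e^{-t})$, with $\psi(0)=1$. Then
\[
    \psi(t)-\psi(-t)=t,
    \qquad
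    \psi(t)/\psi(-t)=e^t,
\]
so $\log\psi-\psi$ is an even function. Choose $\varepsilon>0$ such that $\beta'=\beta\bigl(1-(N-n)\varepsilon\bigr)>n$. For $v\in\Sigma$, the condition $\sum_i v_i=0$ gives
\[
    \sum_{i=1}^n\psi(Rv_i)=\sum_{i=1}^n\frac{Rv_i}{2}\coth\frac{Rv_i}{2}.
\]
As $R$ runs from $0$ to $\infty$, this expression increases strictly from $n$ to $\infty$. It therefore equals $\beta'$ at a unique $R(v)>0$, and $R(v)$ is continuous and even. Define $p(v)\in\Delta^\circ$ by
\[
    p_i(v)=\frac{\psi(R(v)v_i)}{\beta}\quad(i\le n),
    \qquad
    p_i(v)=\varepsilon\quad(i>n).
\]
The vector $\log p(v)-\beta p(v)$ is even in $v$, whereas $p(v)-p(-v)=R(v)v/\beta\ne0$. By the Borsuk--Ulam theorem, $S(p(v))=S(p(-v))$ for some $v\in\Sigma$. For this $v$ we have $\Psi(p(v))=\Psi(p(-v))$, so $\Psi$ is not injective.

(2) Let $v\in\Sigma$ have $k$ positive entries. Its positive and negative parts each have mass $\|v\|_1/2$. By the Cauchy--Schwarz inequality,
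\[
    1=\|v\|_2^2\ge\frac{\|v\|_1^2}{4}\Bigl(\frac1k+\frac1{n-k}\Bigr),
    \qquad\text{so}\qquad
    \|v\|_1^2\le\frac{4k(n-k)}{n}\le\beta_m .
\]
Choose $\delta\in(0,1)$ with $(1-\delta)\beta\ge\beta_m$. The Borsuk--Ulam theorem gives $v\in\Sigma$ with $S(q_\delta(v))=S(q_\delta(-v))$, and Lemma~\ref{lem:test} applies.
\end{proof}

\begin{remark}
The proof of part (1) uses only that equal statistics produce equal outputs. It therefore also gives two equilibria for a controller with memory, provided that the controller has a steady state for each constant input. This covers delays, moving averages, and leaky integrators.
\end{remark}

\section{A Controller That Matches the Bound}

The lower bound uses only $m+2$ experts. One might expect the other experts to lower the threshold further, and for linear statistics they do (Section~\ref{sec:linear}). We avoid this loss by grouping the experts according to the current load.

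\subsection{Cut Points of the Load Profile}

Choose weights $\nu_1,\dots,\nu_{m+1}>0$, put $\nu_0=\nu_{m+2}=0$, and define
\begin{equation}
    \omega_j=\frac{4\nu_j}{\nu_{j-1}+2\nu_j+\nu_{j+1}},
    \qquad
    \Omega=\sum_{j=1}^{m+1}\omega_j,
    \qquad
    \ell_j=\frac{\omega_j}{\Omega},
    \qquad
    \ell=\min_j\ell_j .
    \label{eq:weights}
\end{equation}
Represent expert $i$ by the interval $[i-1,i]$. For $v\in\R^N$ let
\[
    F_v(s)=\sum_{i=1}^N v_i\,\chi(s-i+1),
    \qquad
    \chi(t)=\min\{1,\max\{0,t\}\}.
\]
This is the piecewise-linear cumulative sum of $v$. For $x\in\Delta^\circ$, the function $F_x$ increases strictly from $0$ to $1$ on $[0,N]$. The \emph{cut points} $0=s_0<s_1<\dots<s_{m+1}=N$ of $x$ are defined by
\[
    F_x(s_j)=t_j,\qquad t_j=\ell_1+\dots+\ell_j .
\]
They divide the experts into $m+1$ consecutive blocks with loads $\ell_1,\dots,\ell_{m+1}$. An expert may be split between blocks.

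\begin{lemma}[Cut-Point Inequality]
\label{lem:cut}
Let $0<\delta<1$ and
\begin{equation}
    \rho=4\Bigl(\frac1{\delta\ell}+\frac{\Omega}{\ell^2}\Bigr).
    \label{eq:gain}
\end{equation}
For every $N$, every $x\in\Delta^\circ$ with cut points $s_j$, and every $v\in\Z$,
\begin{equation}
    \sum_{i=1}^N\frac{v_i^2}{x_i}+\rho\sum_{j=1}^mF_v(s_j)^2
    \ \ge\ (1-\delta)\,\Omega\,\|v\|_2^2 .
    \label{eq:cut}
\end{equation}
\end{lemma}

\begin{proof}
Let $\theta_{ij}$ be the length of $[i-1,i]\cap[s_{j-1},s_j]$. Then $\sum_j\theta_{ij}=1$ and $\sum_i\theta_{ij}x_i=\ell_j$. Put
\[
    w_{ij}=\theta_{ij}v_i,
    \qquad
    \alpha_j=\sum_i|w_{ij}|,
    \qquad
    d_j=\sum_iw_{ij}=F_v(s_j)-F_v(s_{j-1}).
\]
The Cauchy--Schwarz inequality in block $j$ gives $\alpha_j^2\le\ell_j\sum_i\theta_{ij}v_i^2/x_i$. Summing over the blocks,
\begin{equation}
    \sum_j\frac{\alpha_j^2}{\ell_j}\le\sum_i\frac{v_i^2}{x_i}.
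    \label{eq:blocks}
\end{equation}

Call expert $i$ \emph{wide} if $\theta_{ij}>0$ for at least three values of $j$. The interval of a wide expert contains a whole block $j$. For that block, $d_j=\theta_{ij}v_i$ and $\theta_{ij}\ge\theta_{ij}x_i=\ell_j\ge\ell$. Different experts contain different blocks, so
\begin{equation}
    \sum_{i\text{ wide}}v_i^2\le\frac1{\ell^2}\sum_jd_j^2 .
    \label{eq:wide}
\end{equation}

Any other expert is shared by at most two consecutive blocks, and for it
\[
    v_i^2=\sum_{j=1}^{m+1}w_{ij}^2+2\sum_{j=1}^{m}w_{ij}w_{i,j+1}.
\]
Let $B_j=(\alpha_j+|d_j|)/2$, the larger of the positive and negative masses of $(w_{ij})_i$. Then $|w_{ij}|\le B_j$ and $\sum_iw_{ij}^2\le B_j\alpha_j\le2B_j^2$. For each $j$, at most one expert is shared by blocks $j$ and $j+1$. Using
\[
    2B_jB_{j+1}\le\frac{\nu_{j+1}}{\nu_j}B_j^2+\frac{\nu_j}{\nu_{j+1}}B_{j+1}^2,
\]
we obtain
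\begin{equation}
\begin{aligned}
    \sum_{i\text{ not wide}}v_i^2
    &\le2\sum_{j=1}^{m+1}B_j^2+2\sum_{j=1}^{m}B_jB_{j+1}\\
    &\le\sum_{j=1}^{m+1}\Bigl(2+\frac{\nu_{j-1}+\nu_{j+1}}{\nu_j}\Bigr)B_j^2
    =\sum_{j=1}^{m+1}\frac{(\alpha_j+|d_j|)^2}{\omega_j}.
\end{aligned}
\label{eq:narrow}
\end{equation}

Add \eqref{eq:wide} and \eqref{eq:narrow} and multiply by $(1-\delta)\Omega$. Since $(1-\delta)(\alpha+|d|)^2\le\alpha^2+d^2/\delta$, this gives
\[
    (1-\delta)\,\Omega\,\|v\|_2^2
    \le\sum_j\frac{\alpha_j^2}{\ell_j}
    +\Bigl(\frac1{\delta\ell}+\frac\Omega{\ell^2}\Bigr)\sum_jd_j^2 .
\]
Finally, $F_v(0)=F_v(N)=0$ implies $\sum_jd_j^2\le4\sum_{j=1}^mF_v(s_j)^2$. Together with \eqref{eq:blocks}, this proves \eqref{eq:cut}.
\end{proof}

The weights can be chosen so that $\Omega$ reaches, or approaches, the constant of Theorem~\ref{thm:lower}.

\begin{lemma}[Choice of Blocks]
\label{lem:weights}
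For every $\beta<\beta_m$ there are weights with $\Omega>\beta$.
\end{lemma}

\begin{proof}
Suppose that $m+2=2k$. Take $\nu_j=1$ for odd $j$ and $\nu_j=\varepsilon$ for even $j$, where $1\le j\le 2k-1$. Each of the $k$ odd indices has $\omega_j\ge2/(1+\varepsilon)$. Hence $\Omega\ge(m+2)/(1+\varepsilon)$, which exceeds $\beta$ for small $\varepsilon>0$.

Suppose that $m+2=2k+1$. Take
\[
    (\nu_1,\dots,\nu_{2k})=(k,\,1,\,k-1,\,2,\,\dots,\,1,\,k).
\]
The sums $\nu_{j-1}+\nu_j$, $1\le j\le2k+1$, alternate between $k$ and $k+1$. Thus $\omega_j=4\nu_j/(2k+1)$ for every $j$, and $\Omega=4k(k+1)/(2k+1)=\beta_m$.
\end{proof}

\subsection{The Cut-Point Controller}

Fix $\beta<\beta_m$. Choose weights with $\Omega>\beta$, choose $\delta\in(0,1)$ such that
\[
    \mu=(1-\delta)^2\Omega-\beta>0,
\]
and take $\rho$ from \eqref{eq:gain}. None of these choices depends on $N$. The statistics $S_1(p),\dots,S_m(p)$ are the interior cut points of the smoothed load
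\[
    x(p)=(1-\delta)p+\delta\bar p .
\]
The response is
\begin{equation}
    C_i(s_1,\dots,s_m)=c_i-\rho\sum_{j=1}^m\int_0^{s_j}\chi(s-i+1)\,ds ,
    \label{eq:response}
\end{equation}
where the constant vector $c$ is fixed by $C(S(\bar p))=0$.

\begin{theorem}[Matching Construction]
\label{thm:upper}
Let $m\ge0$ and $\beta<\beta_m$. For every $N\ge2$, the cut-point controller $U=C\circ S$ is Lipschitz, is loss-based, and removes hysteresis. For every skew, all trajectories of \eqref{eq:model} converge to the equilibrium. For $b=0$ the limiting load is uniform.
\end{theorem}

\begin{proof}
Consider a segment $p(\tau)=p(0)+\tau v$ in $\Delta$, with $v\in\Z$. Write $x(\tau)=x(p(\tau))$ and $s_j(\tau)=S_j(p(\tau))$. The definition of the cut points gives
\[
    F_{x(\tau')}\bigl(s_j(\tau')\bigr)-F_{x(\tau')}\bigl(s_j(\tau)\bigr)
    =-(1-\delta)(\tau'-\tau)\,F_v\bigl(s_j(\tau)\bigr).
\]
The slopes of $F_{x(\tau')}$ on $[0,N]$ lie in $[\delta/N,1]$. The left side is therefore $s_j(\tau')-s_j(\tau)$ times a number in that interval. It follows that $S$, and hence $U$, is Lipschitz. It also follows that, wherever $s_j(\tau)$ is differentiable,
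\begin{equation}
    -F_v(s_j)\,\frac{ds_j}{d\tau}\ge(1-\delta)F_v(s_j)^2 .
    \label{eq:motion}
\end{equation}

By \eqref{eq:response},
\begin{equation}
    \langle U(p),v\rangle=\langle c,v\rangle-\rho\sum_{j=1}^m\int_0^{S_j(p)}F_v(s)\,ds .
    \label{eq:pairing}
\end{equation}
Define the loss
\[
    L(p)=\langle c,p\rangle+\frac{\rho}{1-\delta}\sum_{j=1}^m\int_0^{S_j(p)}\bigl(t_j-F_{x(p)}(s)\bigr)\,ds .
\]
This function is Lipschitz, and each integrand vanishes at its upper limit. Its derivative along the segment thus equals \eqref{eq:pairing} almost everywhere, and then everywhere because \eqref{eq:pairing} is continuous. Hence $U$ is loss-based.

Now let the segment lie in $\Delta^\circ$. We have $1/p_i\ge(1-\delta)/x_i$. Using \eqref{eq:motion}, \eqref{eq:pairing}, and Lemma~\ref{lem:cut}, we find for almost every $\tau$ that
\[
\begin{aligned}
    \frac{d}{d\tau}\langle\Psi(p(\tau)),v\rangle
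    &\ge(1-\delta)\Bigl(\sum_i\frac{v_i^2}{x_i}+\rho\sum_{j=1}^mF_v(s_j)^2\Bigr)-\beta\|v\|_2^2\\
    &\ge\mu\|v\|_2^2 .
\end{aligned}
\]
Integration gives $\langle\Psi(p)-\Psi(q),p-q\rangle\ge\mu\|p-q\|_2^2$. Propositions~\ref{prop:jumps} and~\ref{prop:global} now give uniqueness and convergence. Since $U(\bar p)=0$, the load $\bar p$ is the equilibrium load at $b=0$.
\end{proof}

\begin{corollary}[Sharp Threshold]
\label{cor:sharp}
Let $0\le m\le N-2$. The supremum of the reinforcement strengths $a$ at which some loss-based controller with $m$ statistics removes hysteresis is exactly $\beta_m\gamma T$. Over all controllers \eqref{eq:controller}, the supremum lies in $[\beta_m\gamma T,(m+2)\gamma T]$, and so it equals $(m+2)\gamma T$ for even $m$.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:lower} and~\ref{thm:upper}.
\end{proof}

\section{Linear Load Counters}
\label{sec:linear}

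Device totals and similar aggregates are linear statistics $S(p)=Ap$, with $A\in\R^{m\times N}$. Throughout this section $m\le N-2$, so $\Z\cap\ker A\ne\{0\}$.

\subsection{Balancing Losses}

Define
\[
    D(A)=\min\Bigl\{\frac{\|v\|_1^2}{\|v\|_2^2}:\ v\in\Z\cap\ker A,\ v\ne0\Bigr\}.
\]
Every $v\in\Z$ has $\|v\|_\infty\le\|v\|_1/2$, so $D(A)\ge2$. The Gelfand width $g_k$ is the infimum, over subspaces of $\R^N$ of codimension at most $k$, of the largest ratio $\|v\|_2/\|v\|_1$ on the subspace. The Kashin--Garnaev--Gluskin theorem \cite{Kashin1977,GG1984,FPRU2010} states that
\begin{equation}
    g_k^2\asymp\min\Bigl\{1,\frac{\log(eN/k)}{k}\Bigr\},\qquad1\le k<N,
    \label{eq:width}
\end{equation}
with absolute constants.

\begin{theorem}[Threshold for Linear Counters]
\label{thm:linear}
If $\beta>D(A)$, no loss-based controller with $S(p)=Ap$ removes hysteresis. If $\beta<D(A)$, the loss $\frac\rho2\|A(p-\bar p)\|_2^2$ removes it for all large $\rho$. For $1\le m\le N-2$,
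\[
    \sup_AD(A)\asymp1+\frac{m}{\log(eN/m)} .
\]
For fixed $m$, this supremum tends to $2$ as $N\to\infty$.
\end{theorem}

\begin{proof}
Let $\beta>D(A)$, and let $v$ be a unit vector attaining $D(A)$. The loads $q_\delta(\pm v)$ differ by an element of $\ker A$, so Lemma~\ref{lem:test} applies for small $\delta$.

Let $\beta<D(A)$ and $U(p)=\rho A^{\top}A(p-\bar p)$. For a unit vector $v\in\Z$, the derivative of $\langle\Psi,v\rangle$ in the direction $v$ is
\[
    \sum_i\frac{v_i^2}{p_i}-\beta+\rho\|Av\|_2^2\ \ge\ \|v\|_1^2-\beta+\rho\|Av\|_2^2 .
\]
On the compact set of unit vectors of $\Z$ with $\|v\|_1^2\le\beta$, the norm $\|Av\|_2$ is bounded away from zero. For large $\rho$ the right side is therefore always positive, and Proposition~\ref{prop:jumps} applies.

Intersecting with $\Z$ raises the codimension by at most one. Hence $g_m^{-2}\le\sup_AD(A)\le g_{m+1}^{-2}$, and \eqref{eq:width} gives the stated order.

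For the limit, append the row $\one^{\top}$ to $A$, and let $k\le m+1$ be the rank of the result. Choose $k$ columns spanning a parallelepiped of maximal volume. By Cramer's rule, every other column is a combination of them with coefficients in $[-1,1]$. Fix $\varepsilon>0$. If $N$ is large in terms of $m$ and $\varepsilon$, two of the other columns, say $i$ and $j$, have coefficient vectors within $\varepsilon$ in the $\ell_1$ norm. This gives $e_i-e_j+w\in\Z\cap\ker A$, where $w$ is supported on the chosen columns and $\|w\|_1\le\varepsilon$. Thus $D(A)\le(2+\varepsilon)^2/2$.
\end{proof}

\subsection{Integral Action}

A pure integrator has no steady state unless its error vanishes, so it is not covered by Theorem~\ref{thm:lower}. Consider the analogue, for linear counters, of the linear bias update in \cite{Wang2024,Hou2026}:
\begin{equation}
    \dot z=\beta p-z+b-A^{\top}\lambda,
    \qquad
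    \dot\lambda=\kappa A(p-\bar p),
    \qquad\kappa>0 .
    \label{eq:integral}
\end{equation}
Applying the bias $-A^{\top}\lambda$ directly to the logits gives the same equilibrium loads.

\begin{theorem}[Threshold for Integral Action]
\label{thm:integral}
If $\beta>2(m+1)$, then for every $A$ there is a skew at which \eqref{eq:integral} has at least two equilibrium loads. If the experts form $m+1$ equal groups and $Ap$ lists the loads of $m$ of them, then for $\beta<2(m+1)$ the equilibrium load is unique at every skew.
\end{theorem}

\begin{proof}
Let $P=\{p\in\Delta:Ap=A\bar p\}$. The equilibrium loads are the critical points of $V_b$, with $L=0$, restricted to $P\cap\Delta^\circ$. Every minimizer of $V_b$ on $P$ is such a point, because $\bar p\in P$.

Suppose that the equilibrium load is always unique. Then each $q\in P\cap\Delta^\circ$ minimizes $V_b$ on $P$ for $b=\log q-\beta q$. The second-order condition at $q$ gives
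\begin{equation}
    \sum_i\frac{v_i^2}{q_i}\ge\beta\|v\|_2^2,
    \qquad v\in\Z\cap\ker A .
    \label{eq:slice}
\end{equation}
Write $\bar p$ as the mean of a random vertex $X$ of $P$, and let $Y$ be an independent copy of $X$. A vertex has at most $m+1$ nonzero coordinates, so
\[
    Q=\E\|X\|_2^2\ge\frac1{m+1}>\frac1N .
\]
Apply \eqref{eq:slice} with $v=X-Y$ and $q=(1-\varepsilon)(X+Y)/2+\varepsilon\bar p$, and let $\varepsilon\to0$. With the convention $0/0=0$,
\begin{equation}
    \beta\|X-Y\|_2^2\le2\sum_i\frac{(X_i-Y_i)^2}{X_i+Y_i}
    =4-8\sum_i\frac{X_iY_i}{X_i+Y_i}.
    \label{eq:vertices}
\end{equation}
Two applications of the Cauchy--Schwarz inequality give
\[
    \sum_i\E\frac{X_iY_i}{X_i+Y_i}
    \ge\sum_i\frac{(\E X_iY_i)^2}{\E[X_iY_i(X_i+Y_i)]}
    =\sum_i\frac1{2N^3\,\E X_i^2}
    \ge\frac1{2NQ}.
\]
Taking expectations in \eqref{eq:vertices}, we obtain
\[
    2\beta\Bigl(Q-\frac1N\Bigr)\le\frac4Q\Bigl(Q-\frac1N\Bigr).
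\]
Hence $\beta\le2/Q\le2(m+1)$, which proves the first claim.

For equal groups, every $p\in P\cap\Delta^\circ$ gives load $1/(m+1)$ to each group $G$, and every $v\in\Z\cap\ker A$ sums to zero on $G$. Therefore
\[
    \sum_{i\in G}\frac{v_i^2}{p_i}\ge(m+1)\Bigl(\sum_{i\in G}|v_i|\Bigr)^2\ge2(m+1)\sum_{i\in G}v_i^2 .
\]
For $\beta<2(m+1)$, the potential is thus strictly convex on $P\cap\Delta^\circ$ and has exactly one critical point there.
\end{proof}

\section{Interpretation for Expert Load}

Each well-chosen statistic raises the threshold by about $\gamma T$. For $2<\beta\le N$, the least number of statistics with which a controller \eqref{eq:controller} removes hysteresis is $\lceil\beta\rceil-2$ or $\lceil\beta\rceil-1$. For $\beta>N$, all $N-1$ are needed. The last statistic has a special role: with $N-2$ statistics the threshold is at most $N\gamma T$, while with $N-1$ the feedback $\rho(p-\bar p)$ makes it infinite.

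The choice of statistics matters as much as their number. If two experts share a device, the contrast $e_i-e_j$ is invisible to device totals, and $D(A)=2$. A device-level loss alone therefore leaves the threshold at $2\gamma T$, whatever its strength.

Similarly, arrange $N=k^2$ experts in a square grid, $k\ge2$, and count the loads of rows and columns. Let $v$ have zero row and column sums. For any entry $v_{ij}$, the rest of its row and the rest of its column each sum to $-v_{ij}$, and the remaining entries sum to $v_{ij}$. Hence $\|v\|_1\ge4\|v\|_\infty$ and $\|v\|_1^2\ge4\|v\|_2^2$. A $2\times2$ checkerboard gives equality, so $D(A)=4$.

For $N=256$ the thresholds compare as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
Feedback & $m$ & Threshold for $a/(\gamma T)$\\
\hline
None & $0$ & $2$\\
Best loss on $32$ device totals & $31$ & $2$\\
Best loss on rows and columns of a $16\times16$ grid & $30$ & $4$\\
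Cut-point controllers & $30$ & $32$\\
Integral action on $32$ equal devices & $31$ & $64$\\
\hline
\end{tabular}
\end{center}
By Proposition~\ref{prop:global}, the cut-point controller needs no knowledge of the data. The same controller is globally convergent for every distribution of additive token logits.

\section{Limitations}

The results concern the mean-field softmax model. They do not treat finite batches, hard top-$k$ selection, or trainable experts. Within the model, the following restrictions apply:
\begin{itemize}
    \item For odd $m$ and controllers that are not loss-based, a gap of $\gamma T/(m+2)$ remains. Behavior exactly at the thresholds is not addressed.
    \item The skew produced by the lower bound depends on the controller, and it can be large when the gain is large.
    \item Removing hysteresis makes the load a continuous function of the skew. It does not keep the load uniform at nonzero skew.
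    \item The cut-point controller is an extremal example. Its statistics are computed from the full load vector, and its output and sensitivity can grow with $N$, although its gain $\rho$ does not.
    \item Theorem~\ref{thm:integral} concerns uniqueness of the equilibrium load. It does not assert convergence of \eqref{eq:integral}.
\end{itemize}

\section{Conclusion}

In the mean-field router with $N$ experts, continuous memoryless feedback through $m\le N-2$ load statistics cannot give a unique equilibrium at every skew once
\[
    a>(m+2)\gamma T .
\]
An explicit loss-based controller achieves uniqueness and global convergence whenever $a<\beta_m\gamma T$. This is optimal among loss-based controllers for every such $m$, and among all continuous memoryless controllers for even $m$. Losses on linear counters lose a logarithmic factor in the number of experts, while integral action on such counters gains less than a factor of two. For $a\le N\gamma T$, the number of statistics needed to prevent abrupt load transitions is determined, to within one, by $a/(\gamma T)$.

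\end{document}
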